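# Pick, Pay, & Connect: A Dichotomy for Weighted Online Connected Dominating Sets on Subgraph-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamann, Markarian, Meyer auf der Heide, and Wahby modeled the placement of charging stations in a robot warehouse as the *Online Connected Dominating Set* problem and asked what can be gained on restricted graph classes. We study this question when stations have arbitrary costs and must be connected to a given depot. In general graphs, this version contains the node-weighted group Steiner tree problem.

We prove a dichotomy for all graph classes closed under subgraphs, in terms of the number $k$ of demands. If the class excludes some graph as a topological minor, a deterministic polynomial-time algorithm is $\mathcal{O}(\log k)$-competitive. Otherwise, the best competitive ratio is exactly $k$, even with randomization.

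The upper bound depends on a single parameter, the *contact density*. Given a bound $d$ on this parameter, our algorithm is $\mathcal{O}(d\log k+d^2)$-competitive. For $k\ge 2^d$, this is optimal among deterministic algorithms up to a constant factor. The same technique gives an offline $\mathcal{O}(d^3)$-approximation. In particular, node-weighted group Steiner tree in planar graphs, with faces as groups, admits an optimal $\mathcal{O}(\log k)$-competitive algorithm and a constant-factor approximation.

**Keywords and phrases** connected dominating set, online algorithm, competitive analysis, group Steiner tree, topological minor

## 1 Introduction

What changes in a robot warehouse when charging stations come with a price tag? A station beside a power line is cheap, while one in the middle of a packing area may be out of the question. Hamann *et al.* [13] describe the warehouse by a graph whose nodes are possible locations. Busy locations are announced over time, each needs a station in its neighborhood, and the stations must form a connected network. For unit costs, they give a randomized $\mathcal{O}(\log^2 n)$-competitive algorithm on graphs with $n$ nodes. Their first open problem asks for better ratios on restricted graph classes. We take up this problem with arbitrary costs.

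For a node or a set of nodes $X$, let $N[X]$ consist of $X$ and its neighbors.

▶ **Definition 1.** (Weighted Online Connected Dominating Set problem - WOCDS) We are given a connected graph $G=(V,E)$, costs $c:V\to\mathbb{R}_{\ge0}$, and a *depot* $o\in V$ with $c(o)=0$. Distinct *demands* $v_1,\dots,v_k\in V$ arrive one at a time. The algorithm maintains a connected set $S\ni o$ from which no node is ever removed. After step $t$, the set $S$ must meet $N[v_t]$. The goal is to minimize $c(S)$. In the version *with penalties*, $v_t$ comes with a penalty $\pi_t\in[0,\infty]$ that may be paid instead of serving it.

Demands that arrive together can be processed one by one. For unit costs, taking the first demand as the depot recovers the problem of [13] up to one additional station. For general costs a depot is needed. Without one, the first demand could be a very expensive cut node, and the algorithm would have to commit to one of its sides.

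An algorithm is *$\alpha$-competitive* if its expected cost is at most $\alpha\cdot\mathcal{OPT}$ on every input fixed in advance, where $\mathcal{OPT}$ is the optimal offline cost. Since costs can be scaled, an additive constant would make no difference. We assume $k\ge2$. Serving each demand as cheaply as possible is $k$-competitive.

With unit costs, one can first choose dominating nodes and then connect them, since any two neighbors of a demand are close to each other. With general costs this fails. The neighbors of an expensive demand can be far apart, so choosing among them is a group Steiner problem. Moreover, an expensive station may become worthwhile only because many demands share it. We show that one parameter controls both difficulties.

▶ **Definition 2.** (Contact density) Let $Z\subseteq V$ and let $\mathcal{B}$ be a family of pairwise disjoint connected sets of nodes. A *contact* is a pair $(z,B)\in Z\times\mathcal{B}$ with $z\in N[B]$. The *contact density* of $G$ is the least integer $d\ge1$ such that there are at most $d(|Z|+|\mathcal{B}|)$ contacts for all $Z$ and $\mathcal{B}$.

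▶ **Lemma 3.** *The contact density is at most $\Delta+1$ for graphs of maximum degree $\Delta$, at most $10$ for planar graphs, at most $5w$ for graphs of treewidth $w\ge1$, and at most $50h^2$ for graphs containing no subdivision of $K_h$.*

**Proof.** See Appendix A. ◀

Our results are as follows.

- Given a bound $d$ on the contact density, a deterministic polynomial-time algorithm is $\mathcal{O}(d\log k+d^2)$-competitive, even with penalties (Theorem 8).
- For $d\ge15$ and $k\ge2d$, every deterministic algorithm has ratio $\Omega(d\log(k/d))$. Randomized algorithms have ratio $\Omega(\log k)$ already on planar graphs (Theorem 10).
- On a class closed under subgraphs, the best ratio is $\mathcal{O}(\log k)$ if some clique is excluded as a topological minor, and exactly $k$ otherwise (Theorem 12). It is also exactly $k$ on unit disk graphs of unrestricted degree (Lemma 11). The graphs in these two lower bounds have at least exponential size in $k$.
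- Offline and without penalties, there is an $\mathcal{O}(d^3)$-approximation (Theorem 15).

## 2 Related Work

We first discuss online domination, and then the Steiner problems that WOCDS contains.

### 2.1 Online Connected Dominating Sets

The model with a known graph and unknown demands is due to Hamann *et al.* [13]. Markarian [16] has studied a leasing version. In a different model, the graph itself is revealed node by node and must be dominated entirely. See Boyar *et al.* [3] and, for geometric graphs, De *et al.* [7].

Offline, Cohen-Addad *et al.* [6] have given an approximation scheme for weighted connected domination in graphs of bounded genus when all nodes must be dominated.

### 2.2 Node-Weighted and Group Steiner Trees

Imase and Waxman [14] have shown that the online Steiner tree problem with edge costs has ratio $\Theta(\log k)$. The result closest to ours is due to Hajiaghayi, Liaghat, and Panigrahi [11]. They obtain $\mathcal{O}(\log k)$ for node-weighted Steiner forest in graphs excluding a fixed minor. There, every terminal is a single node. Their general method for adding penalties loses a logarithmic factor [12]. For trees, we obtain $\mathcal{O}(\log k)$ with neighborhoods as terminals, with penalties, and under the weaker assumption of an excluded topological minor. We do not treat forests.

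In the *group Steiner tree* problem, one node of each given group must be connected to the depot. Adding a prohibitively expensive node adjacent to each group turns it into WOCDS. Randomized online algorithms with polylogarithmic ratio are known for edge costs [1] and, in quasi-polynomial time, for node costs [17].

Offline, Demaine, Hajiaghayi, and Klein [8] have given a constant-factor approximation for node-weighted Steiner tree in minor-free graphs. They also studied planar group Steiner tree with faces as groups. For edge costs, Bateni *et al.* [2] later gave an approximation scheme for this problem. For node costs, polylogarithmic factors follow from Chekuri *et al.* [4]. To our knowledge, no constant factor was known for node costs, and no $\mathcal{O}(\log k)$-competitive algorithm was known even for edge costs.

We borrow several ideas. Counting adjacencies between disjoint balls and their boundary nodes comes from [8, 11]. Connecting a node once enough demand has gathered near it is a standard rent-or-buy rule, see Umboh [19]. Lemma 4 uses the sampling method of Clarkson and Shor [5]. Our lower bounds extend the diamond graphs of [14] and the nested intervals used for online hitting sets [9]. The main new ingredient is the procedure Select, which replaces arbitrarily large neighborhoods, online, by $\mathcal{O}(d)$ nodes each on average.

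## 3 Online Algorithm

Throughout, $d$ is a known integer bound on the contact density of $G$.

Let $\delta(u,u')$ be the least cost of a path from $u$ to $u'$, counting both ends. This function is symmetric and satisfies the triangle inequality. The *ball* $B(u,s)=\{u':\delta(u,u')\le s\}$ is empty if $c(u)>s$. Otherwise it is connected and contains $u$.

We say that $u$ *reaches $u'$ within $s$* if there is a path from $u$ to $u'$ whose nodes other than $u'$ cost at most $s$ in total. In this case,
$$u'\in\{u\}\cup N[B(u,s)]\qquad\text{and}\qquad u'\in B(u,s+c(u')).$$
Every node reaches itself within $0$, and the bounds add up when paths are concatenated.

The algorithm has two phases. **Phase 1** chooses a few nodes, called *sites*, to represent the demand. It uses the procedure below, which has a cost function $c$ and a radius $\rho>0$ as parameters and receives distinct nodes $v_1,v_2,\dots$. The marked sets $M_i$ are needed only in the analysis.

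> **Procedure Select$(c,\rho)$**, on input $v_i$.
>
> If $c(v_i)\le\rho$, set $U_i=H_i=M_i=\emptyset$ and return $A_i=\{v_i\}$. Otherwise:
>
> **Step 1:** Call a neighbor $p$ of $v_i$ *crowded* if $B(p,\rho)$ meets at least $2d$ of $U_1,\dots,U_{i-1}$. Let $U_i$ consist of $v_i$ and the balls $B(p,\rho)$ of its uncrowded neighbors.
>
> **Step 2:** Let $H_i=\{z\in N[U_i]:c(z)>\rho/2\}$. Call $z\in H_i$ *hot* if it lies in at least $16d^2$ of $H_1,\dots,H_{i-1}$.
>
> **Step 3:** Let $M_i$ consist of the nodes of $U_i$ of cost at most $\rho/2$ and the nodes of $H_i$ that are not hot.
>
> **Step 4:** Return the set $A_i$ consisting of the hot nodes of $H_i$ and a maximal set of crowded neighbors at pairwise distance more than $8\rho$.

**Phase 2** invests around the sites. Besides $S$, the algorithm keeps a set $F\supseteq S$ of nodes that have been paid for. Initially, $S=F=\{o\}$. The *residual cost* $\bar c$ is $0$ on $F$ and equals $c$ elsewhere. Let $D(u)$ be the distance from $u$ to $o$ under $\bar c$. To *connect* $u$ means to add a path attaining $D(u)$ to both $S$ and $F$. Residual distances never increase. Every node also has a *load*, initially $0$.

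Powers of two below may have negative exponents. For each power of two $r$, we run a separate copy of Select$(c,r/512)$, always with the original costs.

> **Algorithm 1**, on demand $v_t$ with penalty $\pi_t$.
>
> Let $g_t$ be the minimum of $\pi_t$ and $\min_{p\in N[v_t]}D(p)$. If $g_t=0$, set $r_t=0$ and $A_t=\emptyset$, and go to Step 4. Otherwise, the *scale* $r_t$ is the power of two with $r_t\le g_t<2r_t$.
>
> **Phase 1.** Pass $v_t$ to Select$(c,r_t/512)$. Denote its sites by $A_t$ and its marked set by $M_t$.
>
> **Phase 2.**
>
> **Step 1:** For each site $a\in A_t$, record the following.
> - Its *level* is the power of two $R$ with $R\le D(a)<2R$.
> - Its *ball* $B_{t,a}$ is $B(a,R/8)$ under the current residual costs. Let $U_{t,R}$ be the union of the balls of level $R$ of this demand.
> - The site *hits* every $z\in\{a\}\cup N[B_{t,a}]$ with $\bar c(z)>R/16$.
> - The site is *full* if $\sum\{r_j: j<t,\ U_{j,R}\cap B_{t,a}\ne\emptyset\}\ge dR$.
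>
> **Step 2:** For each node $z$ hit by at least one site, increase its load by $r_t$. If the load is now at least $512d^2c(z)$, add $z$ to $F$.
>
> **Step 3:** Go through the full sites. Connect a full site $a$ of level $R$ if currently $D(a)>R/2$.
>
> **Step 4:** Connect a node $p\in N[v_t]$ with the least $D(p)$, or pay $\pi_t$ if that is cheaper.

Recorded balls are never updated. The algorithm is deterministic, runs in polynomial time, and keeps $S$ connected. Step 4 makes the solution feasible.

## 4 Competitive Analysis

Let $\Sigma=\sum_t r_t$. We show that the algorithm pays $\mathcal{O}(\Sigma)$ and that $\Sigma=\mathcal{O}(d\log k+d^2)\cdot\mathcal{OPT}$. We first extend Definition 2 to sets with limited overlap.

▶ **Lemma 4.** *Let $\mathcal{B}_1,\dots,\mathcal{B}_m$ be families of connected sets, with unions $U_1,\dots,U_m$. Suppose that some set of $n_i$ nodes meets every member of $\mathcal{B}_i$. Let $y_1,\dots,y_m\in[0,1]$ satisfy*
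$$\sum\{y_j:j<i,\ U_j\cap B\ne\emptyset\}\le\tfrac12\qquad\text{for all } i \text{ and all } B\in\mathcal{B}_i .$$
*Then, for every $Z\subseteq V$,*
$$\sum_i y_i\,|N[U_i]\cap Z|\le 2d\Big(|Z|+\sum_i y_in_i\Big).$$

**Proof.** Pick each index $i$ independently with probability $y_i$. For a picked $i$, let $U_i'$ be the union of those members of $\mathcal{B}_i$ that avoid $U_j$ for every picked $j<i$. The sets $U'_i$ are pairwise disjoint, and $U'_i$ has at most $n_i$ components. Definition 2, applied to these components, gives
$$\sum_{i\text{ picked}}|N[U_i']\cap Z|\le d\Big(|Z|+\sum_{i\text{ picked}}n_i\Big).$$
For $z\in N[U_i]$, fix $B\in\mathcal{B}_i$ with $z\in N[B]$. With probability at least $y_i/2$, the index $i$ is picked and $B\subseteq U_i'$. Taking expectations proves the lemma. ◀

▶ **Lemma 5.** *Select$(c,\rho)$ has the following properties.*

*(a) For every $m$, we have $\sum_{i\le m}|A_i|\le6dm$.*

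*(b) Every site in $A_i$ is reached from some node of $N[v_i]$ within $\rho$.*

*(c) A node of cost at most $\rho/2$ lies in at most $2d$ of the sets $M_i$. Any other node lies in at most $16d^2$ of them.*

*(d) Let $P$ be a path that starts in $N[v_i]$ and whose nodes other than the last cost at most $\rho/2$ in total. Then $P\subseteq M_i$, or some site in $A_i$ reaches a node of $P$ within $8\rho$.*

**Proof.** (a) An input of cost at most $\rho$ produces one site and does not affect later rounds. So assume that $v_1,\dots,v_m$ all cost more than $\rho$. Then none of them lies in a ball of radius $\rho$.

*Crowded sites.* Suppose that $p$ is crowded in one of these rounds. For at least $2d$ inputs $v_j$, the ball $B(p,\rho)$ meets $B(p',\rho)$ for some neighbor $p'$ of $v_j$. Hence $B(p,2\rho)$ contains neighbors of at least $2d$ inputs.

Among all such nodes $p$, choose a maximal set $Q$ whose balls of radius $2\rho$ are pairwise disjoint. If $Q$ is empty, there are no crowded sites. Otherwise, assign every node to its nearest member of $Q$, breaking ties by a fixed order on $Q$. If $u$ is assigned to $q$, so is every node on a cheapest path from $q$ to $u$. The resulting cells are therefore connected. The cell of $q$ contains $B(q,2\rho)$.

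Let $I$ be the number of contacts between $\{v_1,\dots,v_m\}$ and the cells. Then
$$2d|Q|\le I\le d(m+|Q|),$$
so $|Q|\le m$ and $I\le2dm$. By maximality of $Q$, every crowded node is within distance $4\rho$ of the center of its cell. Thus the crowded sites chosen for one input lie in distinct cells. Their total number is at most $I\le2dm$.

*Hot sites.* Let $Z$ be the set of nodes that are hot in one of these rounds, and let $I'=\sum_{i\le m}|N[U_i]\cap Z|$. Then $I'\ge16d^2|Z|$. Let $\mathcal{B}_i$ consist of $\{v_i\}$ and the sets $\{v_i\}\cup B(p,\rho)$ for uncrowded neighbors $p$. Each of these sets is connected, contains $v_i$, and meets fewer than $2d$ earlier sets $U_j$. Lemma 4 with $n_i=1$ and $y_i=1/(4d)$ gives
$$I'\le8d^2|Z|+2dm\le I'/2+2dm .$$
So there are at most $I'\le4dm$ hot sites in total.

(b) A site lies in $N[v_i]$, or in $N[B(p,\rho)]$ for a neighbor $p$ of $v_i$.

(c) Once a node lies in $2d$ of the sets $U_i$, every later ball containing it belongs to a crowded neighbor. This gives the first statement. The second follows from the definition of hot nodes.

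(d) Let $P$ run from $p$ to $z$. If $c(v_i)\le\rho$, the site $v_i$ reaches $p$ within $\rho$. So assume $c(v_i)>\rho$. There are three cases.

- If $p=v_i$, then $P$ is the single node $v_i\in H_i$, which is marked or is a site.
- If $p$ is a crowded neighbor, then $p$ is a site or is within distance $8\rho$ of one.
- If $p$ is an uncrowded neighbor, all nodes of $P$ other than $z$ lie in $B(p,\rho)$ and are marked. The same holds for $z$ if $c(z)\le\rho/2$. Otherwise $z\in H_i$, so $z$ is marked or is a site. ◀

We record three facts about Algorithm 1. Applying Lemma 5(a) to each scale gives
$$W:=\sum_t r_t|A_t|\le6d\,\Sigma. \tag{1}$$
By Lemma 5(b), a site $a\in A_t$ has $D(a)\ge r_t-r_t/512$ in Step 1. Hence its level satisfies
$$R\ge r_t/2. \tag{2}$$
Finally,
$$\text{the ball of a full site of level } R \text{ is disjoint from } U_{t',R} \text{ for every later demand } t'. \tag{3}$$
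Indeed, after Step 3 the full site has $D\le R/2$. A later site of level $R$ with an intersecting ball would have $D\le R/2+R/8+R/8<R$, which contradicts its level.

▶ **Lemma 6.** *The cost of Algorithm 1, including penalties, is at most $15\Sigma$.*

**Proof.** Since $S\subseteq F$, it suffices to bound $c(F)$ and the penalties. Step 4 costs at most $\sum_t g_t\le2\Sigma$.

*Step 3.* Connecting a full site $a$ of level $R$ costs less than $2R$. For every earlier demand $j$ such that $U_{j,R}$ meets the ball of $a$, choose one ball of level $R$ of that demand meeting it, and charge that ball $2r_j/d$. Since $a$ is full, the charges cover the cost.

No recorded ball is charged twice. Suppose that it meets the balls of $a$ and $a'$, both of level $R$, and that $a$ was connected before $a'$ is examined. At that time,
$$D(a')\le R/8+R/4+R/8=R/2,$$
so $a'$ is not connected. By (1), Step 3 costs at most $2W/d\le12\Sigma$.

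*Step 2.* Let $Z$ be the set of nodes added to $F$ in this step over the whole run. Let $Z_R=\{z\in Z:c(z)>R/16\}$, and let $W_R$ be the contribution of the sites of level $R$ to $W$. Sites hitting themselves create a load of at most $W$. So the total load on $Z$ is at most
$$W+\sum_R\sum_t r_t\,|N[U_{t,R}]\cap Z_R| .$$

Fix $R$, and give each demand with a site of level $R$ the weight $y_t=r_t/(2dR)$. By (2), $y_t\le1$. We apply Lemma 4 twice, to the nonempty balls of the sites that are not full and to the balls of the full sites. In each case, $n_t$ is the number of balls used. The hypothesis holds by the definition of full sites in the first case, and by (3) in the second. Adding the two bounds gives
$$\sum_t r_t\,|N[U_{t,R}]\cap Z_R|\le8d^2R\,|Z_R|+2dW_R .$$

Levels are powers of two, so $\sum_RR|Z_R|\le32c(Z)$. The total load on $Z$ is therefore at most $256d^2c(Z)+3dW$. It is also at least $512d^2c(Z)$. Hence $c(Z)\le3W/(256d)\le\Sigma$. ◀

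▶ **Lemma 7.** *$\Sigma=\mathcal{O}(d\log k+d^2)\cdot\mathcal{OPT}$.*

**Proof.** Let $S^*$ be the connected set of an optimal solution.

*Anchors.* For each $s>0$, there is a set $X_s\subseteq S^*$ with $|X_s|\le c(S^*)/s$ such that every node of $S^*$ reaches a node of $X_s\cup\{o\}$ within $s$, along a path in $S^*$. To find it, root a spanning tree of $S^*$ at $o$. Repeatedly take a lowest node whose remaining subtree costs more than $s$, put it into $X_s$, and remove its subtree. The subtrees of its children cost at most $s$ each, so every removed node reaches it within $s$. The nodes left at the end reach $o$ within $s$.

The demands not dominated by $S^*$ have $r_t\le\pi_t$ and contribute at most $\mathcal{OPT}$ to $\Sigma$. The demands with $r_t\le\mathcal{OPT}/k$ also contribute at most $\mathcal{OPT}$. Every other demand satisfies
$$\mathcal{OPT}/k<r_t\le c(S^*),$$
which leaves $\mathcal{O}(\log k)$ scales. Call such a demand *good* if one of its sites reaches a node of $S^*$ within $r_t/64$ under the original costs, and *bad* otherwise.

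*Bad demands.* Fix a scale $r$, and let $s=r/1024$. For a bad demand of this scale, take a node $p\in N[v_t]\cap S^*$ and its path to a node $x\in X_s\cup\{o\}$. We have $x\ne o$, because $D(p)\ge r$ when the demand arrives. Since the demand is bad, Lemma 5(d) gives $x\in M_t$. By Lemma 5(c), the bad demands of scale $r$ contribute at most
$$2dr\,|X_s|+16d^2r\,\big|\{z\in S^*:c(z)>r/1024\}\big| .$$
The first term is $\mathcal{O}(d)\,c(S^*)$ for each scale. The second forms a geometric series for each $z$, so its sum over all scales is $\mathcal{O}(d^2)\,c(S^*)$.

*Good demands.* For each good demand, fix a site $a$ witnessing this, and let $R$ be its level. By (2), $a$ reaches $S^*$ within $R/32$. Hence $R\le D(a)\le R/32+c(S^*)$, and
$$\mathcal{OPT}/(2k)<R\le2c(S^*).$$
So only $\mathcal{O}(\log k)$ levels occur.

The site $a$ reaches a node $x\in X_{R/32}\cup\{o\}$ within $R/16$. This remains true under the residual costs, and $x\ne o$ because $D(a)\ge R$. We distinguish two cases by the residual cost of $x$ in Step 1.

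If $\bar c(x)>R/16$, then $a$ hits $x$, and $r_t$ is added to the load of $x$. By (2), every increase of this load is less than $32c(x)$. Nodes in $F$ are never hit, so the load never exceeds $(512d^2+32)c(x)$. All demands in this case together contribute $\mathcal{O}(d^2)\,c(S^*)$.

If $\bar c(x)\le R/16$, then $x\in U_{t,R}$. Fix $x$ and $R$, and let $t_1<\dots<t_m$ be all demands with $x\in U_{t,R}$. If $m\ge2$, then by (3) a ball of level $R$ containing $x$ at time $t_{m-1}$ belongs to a site that is not full. Thus $r_{t_1}+\dots+r_{t_{m-2}}<dR$. With (2), we get $\sum_i r_{t_i}\le(d+4)R$. Summing over $x\in X_{R/32}$ gives at most $32(d+4)\,c(S^*)$ for each level. ◀

Lemmas 6 and 7 together give the upper bound.

▶ **Theorem 8.** *Given an integer bound $d$ on the contact density, Algorithm 1 is a deterministic polynomial-time $\mathcal{O}(d\log k+d^2)$-competitive algorithm for WOCDS with penalties.*

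▶ **Corollary 9.** *The following rooted problems, with node costs, edge costs, and penalties, have deterministic polynomial-time $\mathcal{O}(\log k)$-competitive algorithms:*

1. *Steiner tree with $k$ distinct terminals, in graphs excluding a fixed topological minor;*
2. *group Steiner tree in plane graphs, where the $k$ groups are the node sets of distinct faces.*

**Proof.** Move each edge cost onto a node subdividing that edge. For the first problem, attach a leaf to every original node and demand the leaves of the terminals. These operations create no subdivision of $K_h$ for $h\ge4$. For the second problem, put a prohibitively expensive node into every face, join it to the original nodes of that face, and demand it when the face arrives. The graph stays planar. Now apply Lemma 3 and Theorem 8. ◀

## 5 Lower Bounds

In this section, we show that the product $d\log k$ is necessary and that Theorem 8 covers every subgraph-closed class on which the ratio $k$ can be beaten. No penalties are used.

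▶ **Theorem 10.** *For $d\ge15$ and $k\ge2d$, every deterministic algorithm has ratio $\Omega(d\log(k/d))$ on graphs of contact density at most $d$. Every randomized algorithm has ratio $\Omega(\log k)$ on planar graphs.*

**Proof.** Fix $m\ge2$. We define gadgets with two ends $u,u'$ of cost $0$. A gadget of depth $0$ is a path from $u$ to $u'$ with one inner node, of cost $1$.

A gadget of depth $j\ge1$ has $m$ *branches*. Each branch consists of a *midpoint* of cost $0$, joined to $u$ and to $u'$ by gadgets of depth $j-1$. For each nonempty set of these $m$ midpoints, there is also a *probe* adjacent to exactly that set. Probes are so expensive that we may assume that none is bought. A cheapest path between the ends costs $2^j$.

Let $G$ be a gadget of depth $L$, with one end as the depot. It has a tree decomposition with one bag for the ends and midpoints of each gadget, and one bag for the closed neighborhood of each probe and each node of cost $1$. Thus $G$ has treewidth at most $m+1$ and contact density at most $5(m+1)$.

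The adversary handles a gadget of positive depth as follows. While some of its midpoints are outside $S$, it demands the probe of the set of those midpoints. This takes at most $m$ demands. It then keeps a branch whose midpoint belongs to all the demanded sets, discards the other branches, and recurses into the two gadgets of the kept branch.

There are at most $m2^L$ demands. The path through all kept midpoints dominates them at cost $2^L$. A discarded branch of a gadget of depth $j$ has its midpoint in $S$. As $S$ is connected, the algorithm spends at least $2^{j-1}$ inside this branch. Discarded branches have disjoint interiors, so the algorithm pays at least
$$\sum_{j=1}^L2^{L-j}(m-1)2^{j-1}=(m-1)L\,2^{L-1}.$$
Taking $m=\lfloor d/5\rfloor-1$ and $L=\lfloor\log_2(k/m)\rfloor$ proves the first statement.

For $m=2$, the graph is planar. In each gadget, now demand only the probe of both midpoints, and then keep a uniformly random branch. With probability at least $1/2$, the discarded midpoint is already in $S$. Every deterministic algorithm therefore pays at least $L2^{L-2}$ in expectation, on fewer than $2^L$ demands. Yao's principle gives the second statement. ◀

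For $k\ge2^d$, the bounds of Theorems 8 and 10 are both $\Theta(d\log k)$.

▶ **Lemma 11.** *No randomized algorithm has ratio less than $k$ on either of the following:*

1. *a subgraph-closed class that contains a subdivision of every clique;*
2. *the class of unit disk graphs.*

**Proof.** Fix a large integer $q$. Create a *hub* of cost $1$ for each string in $\{1,\dots,q\}^k$, and join it to $o$. For each nonempty string of length at most $k$, create a probe of cost $k$, and join it to the hubs having that string as a prefix.

A class of the first kind contains a subdivision of this graph. We give the subdividing nodes cost $0$.

For unit disk graphs, put $o$ at the origin. Put the hubs in lexicographic order on a quarter of the circle of radius $1/4$ around it. The hubs with a given prefix span an arc of angle $2\theta\le\pi/2$. Put their probe on the ray bisecting that arc, at distance
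$$\tfrac14\cos\theta+\sqrt{1-\tfrac1{16}\sin^2\theta}>1$$
from $o$. This probe is adjacent to exactly the required hubs, and not to $o$.

In both graphs, a solution without probes dominates a probe only if it contains a hub with the corresponding prefix. Choose a hub uniformly at random, and demand the probes of its $k$ prefixes in order of length. Then $\mathcal{OPT}=1$.

Consider a deterministic algorithm. As long as it has spent less than $k$, it owns no probe and fewer than $k$ hubs. The next letter is uniform and independent of the past. So with probability at least $1-k/q$, the next demand forces it to spend at least $1$ more. Its final cost is at least $k$ with probability at least $1-k^2/q$. Let $q\to\infty$ and apply Yao's principle. ◀

▶ **Theorem 12.** *Let $\mathcal{G}$ be a graph class closed under subgraphs. If $\mathcal{G}$ excludes some $K_h$ as a topological minor, then WOCDS has a deterministic polynomial-time $\mathcal{O}(h^2\log k+h^4)$-competitive algorithm on $\mathcal{G}$. Otherwise, the best ratio on $\mathcal{G}$ is exactly $k$, for deterministic and randomized algorithms alike.*

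**Proof.** The first part follows from Lemma 3 and Theorem 8. The second follows from Lemma 11, since serving each demand as cheaply as possible costs at most $\mathcal{OPT}$ per step. ◀

## 6 Offline Approximation

We now assume that all demands are known and that there are no penalties. We use Select once more, this time to round a linear program.

A vector $x\in\mathbb{R}_{\ge0}^V$ *supports* a flow if the flow paths containing any node $u$, ends included, carry at most $x_u$ in total. Write $c\cdot x=\sum_uc(u)x_u$. The next lemma adapts the primal-dual algorithm of [8, 10] to contact density.

▶ **Lemma 13.** *Let $T\subseteq V$, and suppose that $x$ supports a unit flow from $p$ to $o$ for each $p\in T$ separately. Then a connected set $S\supseteq T\cup\{o\}$ with $c(S)\le(3d+1)\,c\cdot x$ can be found in polynomial time.*

**Proof.** See Appendix B. ◀

Let $x$ minimize $c\cdot x$ among the vectors that support, for each demand $v$ separately, a unit flow from $N[v]$ to $o$. This is a linear program of polynomial size. We have $c\cdot x\le\mathcal{OPT}$ and $x_o\ge1$.

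For a node $u$, let $\tau(u)$ be the least $s\ge0$ such that $x$ supports a flow of value $1/(12d)$ to $o$ from the set of nodes that $u$ reaches within $s$. It can be computed with at most $n$ maximum flow computations. For each demand $v$, let $p_v\in N[v]$ minimize $\tau$.

▶ **Lemma 14.** *$\sum_v\tau(p_v)\le4096\,d^2\,c\cdot x$, where the sum is over the demands.*

**Proof.** Define new costs by $c'(u)=c(u)/\tau(u)$ if $\tau(u)>0$, and $c'(u)=1$ otherwise. Within less than $c(u)$, the node $u$ reaches only itself. So $\tau(u)>0$ implies $\tau(u)\ge c(u)$, and $c'\le1$ everywhere.

For adjacent nodes we have $\tau(u)\le c(u)+\tau(u')$, and hence $\tau(u')\ge(1-c'(u))\tau(u)$. Multiplying along a path shows that
$$\text{if } u \text{ reaches } u' \text{ within } \eta \text{ under } c',\text{ then }\ \tau(u')\ge(1-\eta)\tau(u). \tag{4}$$

List the demands with $\tau(p_v)>0$ as $v_1,v_2,\dots$ so that $s_i=\tau(p_{v_i})$ is nonincreasing. Pass them to Select$(c',1/32)$. Lemma 5(a) holds for every prefix of this list, so summation by parts gives
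$$\sum_is_i|A_i|\le6d\sum_is_i. \tag{5}$$

Fix $i$, and decompose the unit flow of $v_i$ into paths. Consider a site $a\in A_i$. By Lemma 5(b) and (4), we have $\tau(a)>0$. Suppose that $a$ reaches a node $z$ within $1/4$ under $c'$. Every node $u\ne z$ of the witnessing path has $c'(u)<1$, and reaches $a$ within $1/4$ under $c'$. By (4),
$$c(u)=c'(u)\tau(u)\le\tfrac43c'(u)\tau(a).$$
So $a$ reaches $z$ within $\tau(a)/3$ under $c$. By the minimality of $\tau(a)$, the flow paths that contain any such node $z$ carry less than $1/(12d)$ in total.

Remove these paths for all $a\in A_i$. At least $1-|A_i|/(12d)$ units of flow remain. On a remaining path, take the shortest prefix whose $c'$-cost exceeds $1/64$. It exists because $c'(o)=1$. By Lemma 5(d), this prefix lies in $M_i$. By (4), all its nodes have $\tau\ge s_i/2$, so its original cost is at least $s_i/128$. Therefore,
$$\sum_{u\in M_i}c(u)x_u\ge\Big(1-\frac{|A_i|}{12d}\Big)\frac{s_i}{128}.$$
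Summing over $i$ and using Lemma 5(c) and (5) gives $16d^2\,c\cdot x\ge\frac1{256}\sum_is_i$. ◀

▶ **Theorem 15.** *Given an integer bound $d$ on the contact density, the offline version of WOCDS without penalties has a polynomial-time $\mathcal{O}(d^3)$-approximation. In particular, node-weighted group Steiner tree in plane graphs, with faces as groups, has a constant-factor approximation.*

**Proof.** For each demand $v$, multiply the flow defining $\tau(p_v)$ by $12d$, and route it from $p_v$ to its sources along the witnessing paths. The additional capacity costs at most $\tau(p_v)$. Adding these capacities to $12d\,x$ gives a vector that supports a unit flow from every $p_v$ to $o$. By Lemma 14, it costs $\mathcal{O}(d^2)\cdot\mathcal{OPT}$. Apply Lemma 13 to the set of all nodes $p_v$. The second statement follows by the reduction in Corollary 9. ◀

## 7 Open problems

Excluded topological minors mark exactly the subgraph-closed classes on which WOCDS can be solved with a ratio below $k$. Several finer questions remain.

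We do not know whether the term $d^2$ in Theorem 8 is needed, or how far randomization can reduce the dependence on $d$. Theorem 12 also does not say on which classes WOCDS has a constant ratio. For unit disk graphs, we have shown a logarithmic ratio when the degree is bounded, and the ratio $k$ when it is not. The hard instances are large, so the best ratio in terms of $n$ remains open. Finally, it would be useful to extend Theorem 8 to demands that ask for a connection between two neighborhoods, and to stations that are leased for a limited time, as proposed in [13].

## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Trans. Algorithms*, 2(4), 2006.
2. M. Bateni, E. D. Demaine, M. Hajiaghayi, and D. Marx. A PTAS for planar group Steiner tree via spanner bootstrapping and prize collecting. In *STOC*, 2016.
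3. J. Boyar, S. J. Eidenbenz, L. M. Favrholdt, M. Kotrbčík, and K. S. Larsen. Online dominating set. arXiv:1604.05172, 2016.
4. C. Chekuri, R. Jain, S. Kulkarni, D. W. Zheng, and W. Zhu. From directed Steiner tree to directed polymatroid Steiner tree in planar graphs. In *ESA*, 2024.
5. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.
6. V. Cohen-Addad, É. Colin de Verdière, P. N. Klein, C. Mathieu, and D. Meierfrankenfeld. Approximating connectivity domination in weighted bounded-genus graphs. In *STOC*, 2016.
7. M. De, S. Khurana, and S. Singh. Online dominating set and coloring for geometric intersection graphs. arXiv:2312.01467, 2023.
8. E. D. Demaine, M. Hajiaghayi, and P. N. Klein. Node-weighted Steiner tree and group Steiner tree in planar graphs. *ACM Trans. Algorithms*, 10(3), 2014.
9. G. Even and S. Smorodinsky. Hitting sets online and unique-max coloring. *Discrete Appl. Math.*, 178, 2014.
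10. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2), 1995.
11. M. Hajiaghayi, V. Liaghat, and D. Panigrahi. Online node-weighted Steiner forest and extensions via disk paintings. In *FOCS*, 2013.
12. M. Hajiaghayi, V. Liaghat, and D. Panigrahi. Near-optimal online algorithms for prize-collecting Steiner problems. In *ICALP*, 2014.
13. H. Hamann, C. Markarian, F. Meyer auf der Heide, and M. Wahby. Pick, pack, & survive: Charging robots in a modern warehouse based on online connected dominating sets. In *FUN*, article 22, 2018.
14. M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 4(3), 1991.
15. W. Mader. Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abh. Math. Sem. Univ. Hamburg*, 37, 1972.
16. C. Markarian. Online connected dominating set leasing. arXiv:1805.02994, 2018.
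17. J. Naor, D. Panigrahi, and M. Singh. Online node-weighted Steiner tree and related problems. In *FOCS*, 2011.
18. R. Thomas and P. Wollan. An improved linear edge bound for graph linkages. *European J. Combin.*, 26, 2005.
19. S. Umboh. Online network design algorithms via hierarchical decompositions. In *SODA*, 2015.

## A Proof of Lemma 3

**Proof.** A node $z$ is in contact with at most $|N[z]|$ disjoint sets. This gives the bound $\Delta+1$.

For the other bounds, first assume that $Z$ is disjoint from all members of $\mathcal{B}$. The contacts then form a bipartite minor $\Gamma$ of $G$ with sides $Z$ and $\mathcal{B}$. We show that $\Gamma$ has at most $\gamma(|Z|+|\mathcal{B}|)$ edges for a suitable $\gamma\ge1$. For planar graphs we can take $\gamma=2$, and for treewidth $w$ we can take $\gamma=w$.

If $G$ contains no subdivision of $K_h$, we claim that $\gamma=10h^2$ works. We use two known theorems. Every graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph [15]. In a $10\ell$-connected graph, any $\ell$ disjoint pairs of nodes can be joined by disjoint paths [18].

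If the claim fails, $\Gamma$ has a $5h^2$-connected subgraph. In it, choose $h$ nodes of $Z$ and $h-1$ neighbors of each, all distinct. The minimum degree allows this. After deleting the $h$ chosen nodes, the subgraph is still $10\binom h2$-connected. Joining the chosen neighbors in pairs gives a subdivision of $K_h$ whose branch nodes all lie in $Z$. Each member of $\mathcal{B}$ that it uses has degree two in it, and can be replaced by a path of $G$. So $G$ contains a subdivision of $K_h$, a contradiction.

Now let $Z$ and $\mathcal{B}$ be arbitrary. At most $|Z|$ contacts $(z,B)$ have $z\in B$. Keep each member of $\mathcal{B}$ independently with probability $1/2$, and keep the nodes of $Z$ that lie in no kept set. Each contact with $z\notin B$ survives with probability at least $1/4$. By the disjoint case, the number of contacts is at most
$$|Z|+4\gamma(|Z|+|\mathcal{B}|)\le5\gamma(|Z|+|\mathcal{B}|).$$
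◀

## B Proof of Lemma 13

**Proof.** Start with $X=T\cup\{o\}$. Call a component $C$ of $G[X]$ *active* if $o\notin C$, and write $N(C)=N[C]\setminus C$. Raise a variable $y_C$ at unit speed for every active component. A node $u$ adjacent to an active component joins $X$ when
$$\sum_{C:\,u\in N(C)}y_C=c(u),$$
where the sum is over all sets that have been active. Nodes join one at a time, and the process stops when $X$ is connected. Then examine the added nodes in reverse order, and delete a node if $T$ stays connected to $o$ without it. Let $S$ be the resulting set. It is connected, since every added node that remains is needed to connect some node of $T$ to $o$.

Every active component $C$ contains a node of $T$, so $\sum_{u\in N(C)}x_u\ge1$. The displayed sum never exceeds $c(u)$, and thus $\sum_Cy_C\le c\cdot x$. We also have $c(T)\le c\cdot x$, and
$$c(S\setminus T)=\sum_Cy_C\,|N(C)\cap S|.$$
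It therefore suffices to show that, at any moment with $m$ active components, the sum of $|N(C)\cap S|$ over these components is at most $3dm$.

Let $X$ be the set at that moment, and let $Y=S\setminus X$. In $G[X\cup Y]$, contract each of the $m+1$ components of $G[X]$. The resulting graph is connected. Because of the order of deletion, every node of $Y$ is a cut node of it.

Let $Z$ be the set of nodes of $Y$ adjacent to an active component. Choose one such edge for each node of $Z$. These edges form a forest, which we extend to a spanning tree. The tree has $m+|Y|$ edges, and every node of $Y$ has degree at least two in it. So the degrees of the contracted nodes sum to at most $2m$, which gives $|Z|\le2m$. By Definition 2, there are at most $d(2m+m)=3dm$ contacts between $Z$ and the active components. ◀
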